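# POINTWISE DIVERGENCE AND INFINITE $p$-VARIATION OF THE HALPERN AND BROWDER APPROXIMATIONS IN $L_p$, $2<p<\infty$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Halpern and Browder approximations of a nonexpansive mapping of $L_p$ with a fixed point are known to converge in norm. For every $2<p<\infty$, we construct a nonlinear nonexpansive mapping of the whole space $L_p[0,1]$ and a bounded anchor for which both diverge pointwise, on a set of measure as close to one as desired. The admissible Halpern parameters include $1/(n+1)$. For these parameters the norm error in our example is bounded by a power of $1/\log n$, while a sufficiently high power would force almost everywhere convergence. The same example makes at least $\varepsilon^{-q}$ jumps of size $\varepsilon$, for some $q>p$ and arbitrarily small $\varepsilon$. We also show that no subsequence fixed in advance converges almost everywhere for all mappings. The results apply to a viscosity splitting algorithm for accretive operators.

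**Key Words and Phrases:** Nonexpansive mapping, accretive operator, Halpern iteration, viscosity method, almost everywhere convergence, fluctuation.

**2020 Mathematics Subject Classification:** 47H06, 47H09, 47H25, 47J26.

## 1. Introduction and preliminaries

All spaces are real. Unless stated otherwise, $2<p<\infty$. We write $r=p-1$ and $\phi(t)=|t|^{p-2}t$. Applied pointwise, $\phi$ is the generalized duality mapping of $L_p$ and of $\ell_p^d$. An operator $A$ is accretive if

$$\langle y-y',\phi(x-x')\rangle\ge0,\quad\forall y\in Ax,\ y'\in Ax'.$$

It is $m$-accretive if, in addition, $I+\lambda A$ is onto for all $\lambda>0$. Its resolvents $(I+\lambda A)^{-1}$ are then nonexpansive.

Let $T$ be a nonexpansive mapping of $L_p$ with a fixed point, and let $u\in L_p$. The Halpern iterates [8] and the Browder approximants [5] are given by

$$x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n,\quad n\ge1,\tag{1.1}$$

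$$x^\tau=\tau u+(1-\tau)Tx^\tau,\quad 0<\tau<1.\tag{1.2}$$

We consider parameters such that

$$0<\alpha_{n+1}\le\alpha_n<1,\qquad\alpha_n\to0,\qquad\alpha_{n+1}^{-1}-\alpha_n^{-1}\le1,\tag{1.3}$$

for instance $\alpha_n=(n+1)^{-a}$ with $0<a\le1$. Both schemes converge in norm, by theorems of Reich [13], Wittmann [16] and Shioji and Takahashi [14]. They underlie the viscosity splitting algorithm of Latif, Al-Mazrooei and Qin [11], who single out $L_p$ as the concrete setting of their theorem. In a function space, one also wants to know whether the computed values converge, and how much the approximations can oscillate.

If $T$ is linear, $x_1=u$ and $\alpha_n=1/(n+1)$, then $x_n$ and $x^\tau$ are the Cesàro and Abel means of $\{T^ku\}$. They converge almost everywhere (a.e.) when $T$ is positive, by Akcoglu's theorem [1]. For nonlinear $T$, Krengel [10] showed that the arithmetic means of $\{T^ku\}$ need not converge a.e. Lin and Wittmann [12] and Wittmann [15] then obtained pointwise theorems for certain order-preserving, positively homogeneous mappings, using recursive averages which in that case coincide with (1.1).

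Without an order assumption, pointwise convergence fails in $L_2$ even for linear contractions, as shown by Burkholder [6]. Such examples come from divergent orthogonal series. They do not carry over to $p\ne2$, where contractive projections are weighted conditional expectations [2] and nonexpansive retractions are also severely restricted [7].

As to oscillation, the Browder curve in a Hilbert space has finite $2$-variation. Avigad and Rute [3] proved that, in a $p$-uniformly convex space, the ergodic means of a linear operator which is power bounded from above and below have finite $p$-variation. Hence these means make $O(\varepsilon^{-p})$ jumps of size $\varepsilon$. For nonlinear mappings, Kohlenbach and Sipoş [9] obtained a rate of metastability for Reich's theorem.

In this paper, we show that pointwise convergence and the $p$-variation bound both fail for nonexpansive mappings of $L_p$, for every $2<p<\infty$. Sweeping an interval by small spikes at widely separated scales is a classical device. The difficulty is to make a nonexpansive mapping of $L_p$ produce enough spikes. Informally, we use a cycle in which a move of size $R$ gains an amount of order $R^p$, while resetting it costs only $R^{2(p-1)}$. The resetting conflicts with accretivity, and Lemma 1.3 removes the conflict by means of one additional coordinate.

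We need three lemmas.

**Lemma 1.1.** [4] *An accretive operator $A$ is $m$-accretive if $I+\lambda A$ is onto for one $\lambda>0$.*

**Lemma 1.2.** *Let $A$ be $m$-accretive and $T=\frac12\big(I+(I+2A)^{-1}\big)$. Put*

$$\operatorname{res}_\alpha(w)=\operatorname{dist}(u-w,\alpha^{-1}Aw).$$

(i) *If $\operatorname{res}_\tau(w)\le\rho$ and $\|u-w\|\le L$, then $\|x^\tau-w\|\le\rho+3L\tau$.*

(ii) *Assume (1.3). If $\operatorname{res}_{\alpha_n}(w_n)\le\rho$ and $\|u-w_n\|\le L$ for $n_0\le n\le n_1$, then*

$$\|x_{n_1}-w_{n_1}\|\le\frac{\alpha_{n_1}}{\alpha_{n_0}}\|x_{n_0}-w_{n_0}\|+\rho+\sum_{n=n_0}^{n_1-1}\|w_{n+1}-w_n\|+7L\alpha_{n_0}.$$

*Proof.* Suppose that $\operatorname{res}_\alpha(w)\le\rho$ and $\|u-w\|\le L$, and set $\tilde w=w+2\alpha(u-w)$. Since $(I+2A)^{-1}(w+2y)=w$ for $y\in Aw$, we have $\|(I+2A)^{-1}\tilde w-w\|\le2\alpha\rho$. Thus $\|T\tilde w-w-\alpha(u-w)\|\le\alpha\rho$. Moreover,

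$$\alpha u+(1-\alpha)\big(w+\alpha(u-w)\big)=\tilde w-\alpha^2(u-w).$$

Consequently, for every $x$,

$$\|\alpha u+(1-\alpha)Tx-\tilde w\|\le(1-\alpha)\|x-\tilde w\|+\alpha(\rho+L\alpha).\tag{1.4}$$

Taking $\alpha=\tau$ and $x=x^\tau$, and using $\|\tilde w-w\|\le2L\alpha$, gives (i).

For (ii), note that

$$\|\tilde w_{n+1}-\tilde w_n\|\le\|w_{n+1}-w_n\|+2L(\alpha_n-\alpha_{n+1}),$$

and that $1-\alpha_n\le\alpha_{n+1}/\alpha_n$ by (1.3). Iterate (1.4), and then replace $\tilde w_{n_0},\tilde w_{n_1}$ by $w_{n_0},w_{n_1}$. $\square$

In the next lemma, points of $\ell_p^4$ are written $(z,\sigma)$ with $z\in\ell_p^3$.

**Lemma 1.3.** *There is $C_0=C_0(p)$ with the following property. Let $S$ be a linear operator on $\ell_p^3$ with $\|S\|\le1$, and let $0<\eta\le\frac12$. Then there are $\Xi\in[1,\eta^{-C_0}]$ and an accretive mapping $F=(F_1,\dots,F_4)$ on $\ell_p^4$, with Lipschitz constant at most $\eta^{-C_0}$, such that*

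(i) *$F(z,\sigma)=0$ if $\|z\|_\infty\le\sigma$;*

(ii) *$(F_1,F_2,F_3)=z-(1-\eta)Sz$ and $-\Xi^r\|z\|_\infty\le F_4\le0$ if $\|z\|_\infty\ge\Xi\sigma>0$.*

*Proof.* Write $m=\|z\|_\infty$ and, for $\sigma>0$, $\xi=m/\sigma$. For a locally Lipschitz mapping $\Psi$ and a direction $(dz,d\sigma)$, put

$$D(\Psi)=\langle d\Psi,\phi(dz,d\sigma)\rangle,$$

where $d\Psi$ is the derivative in that direction. A Lipschitz mapping is accretive if $D(\Psi)\ge0$ at almost every point and in all directions, as one sees by integrating along almost every segment. We may therefore ignore finitely many hypersurfaces. Note that $|dm|\le\|dz\|$.

For $\sigma>0$, define $\Gamma$ by

$$\Gamma_i=\operatorname{sgn}(z_i)\sum_{k=1}^2(|z_i|-k\sigma)_+\quad(i\le3),\qquad\Gamma_4=-\sum_{k=1}^2k^r\sum_{i=1}^3(|z_i|-k\sigma)_+.$$

Then $D(\Gamma)$ is the sum of the nonnegative terms

$$\big(d|z_i|-k\,d\sigma\big)\big(\phi(d|z_i|)-\phi(k\,d\sigma)\big)$$

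over the pairs $(i,k)$ with $|z_i|>k\sigma$. If $\xi>2$, both terms of the largest coordinate occur, and they vanish together only when $dm=d\sigma=0$. By homogeneity, there is $c_0\in(0,1]$ such that

$$D(\Gamma)\ge c_0|dm|^p\quad\text{if }\xi>2.\tag{1.5}$$

Set $c=4^{-p}c_0$ and $\kappa=\min\{c/24,p-2\}$. With a large $\Lambda=\Lambda(p)$ to be chosen below, let $\Xi_0=2\exp\Lambda$, $\Xi=\Xi_0\eta^{-1/\kappa}$ and $\bar\xi=\min\{\xi,\Xi\}$. Define

$$\chi(\xi)=\min\big\{1,\Lambda^{-1}(\log(\xi/2))_+\big\}^p,\qquad\theta(\xi)=\min\big\{1,(\Xi_0/\bar\xi)^\kappa\big\}.$$

Let $\psi$ be the continuous function which vanishes on $[0,2]$ and satisfies $\psi'(\xi)=c\,\theta(\xi)\bar\xi^{\,r}$ for $\xi>2$. For $\sigma>0$, put

$$F=(1-\chi)\Gamma+\chi\,(z,0)-(1-\theta)(Sz,0)+\Psi,\qquad\Psi=(0,-\sigma\psi(\xi)).$$

For $m\ge\Xi\sigma$, the first three components equal $z-(1-\eta)Sz$, and $F_4$ is a linear function of $(m,\sigma)$. We use these same formulas for $\sigma\le0$. The resulting mapping is positively homogeneous and locally Lipschitz away from the origin, and its derivative is bounded by $C(p)\Xi^p$. This gives the Lipschitz bound. Properties (i) and (ii) follow from the definition and from $0\le\psi(\xi)\le\Xi^r\xi$.

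It remains to prove that $D(F)\ge0$. If $\xi<2$, then $F=\Gamma$. So let $\xi>2$, where $\xi=\infty$ if $\sigma\le0$, and put $v=\bar\xi|d\sigma|$. Since $\xi^\kappa\theta(\xi)$ is nondecreasing, we have $\psi\le\xi\psi'/(p-\kappa)\le\xi\psi'/2$ on $(2,\Xi]$. Beyond $\Xi$, the function $\xi\psi'-\psi$ is constant. As

$$d\Psi_4=-\psi'\,dm+(\xi\psi'-\psi)\,d\sigma,$$

we obtain

$$D(\Psi)\ge c\theta\Big(\frac12v^p-|dm|v^r\Big)\ge\theta\Big(\frac c4v^p-\frac{c_0}4|dm|^p\Big).\tag{1.6}$$

Here we used $|dm|v^r\le v^p/4+4^r|dm|^p$. Also, $|d\xi|/\xi\le(|dm|+v)/m$ for $\xi<\Xi$.

Suppose that $2<\xi<\Xi_0$. Then $\theta=1$, $\xi\chi'=p\Lambda^{-1}\chi^{r/p}$ and $\|(z,0)-\Gamma\|\le C(p)m$. Combining (1.5), (1.6) and $|dm|\le\|dz\|$ yields

$$D(F)\ge\frac\chi2\|dz\|^p+\frac{c_0}4|dm|^p+\frac c4v^p-\frac{C(p)}\Lambda(|dm|+v)\big(\chi^{1/p}\|dz\|+v\big)^r.$$

This is nonnegative for large $\Lambda$, as is seen by comparing each term with the $p$-th power of $\max\{\chi^{1/p}\|dz\|,|dm|,v\}$.

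Suppose finally that $\xi>\Xi_0$. Then $\chi=1$, $|d\theta|\le\kappa\theta(|dm|+v)/m$ and $\|Sz\|\le3m$. Since $\langle S\,dz,\phi(dz)\rangle\le\|dz\|^p$, inequality (1.6) gives

$$D(F)\ge\theta\Big(\frac34\|dz\|^p+\frac c4v^p-3\kappa(\|dz\|+v)\|dz\|^r\Big)\ge0,$$

because $6\kappa\le c/4$. $\square$

## 2. Main results

**Theorem 2.1.** *Let $2<p<\infty$. There are $\gamma>0$ and $q>p$ with the following property. For every $\ell\in(0,1)$, there exist an $m$-accretive operator $P$ on $L_p[0,1]$ with $0\in P0$, and a function $u$ with $|u|\le2$ and with norm as small as desired, such that the nonexpansive mapping*

$$T=\tfrac12\big(I+(I+P)^{-1}\big)$$

*behaves as follows. For every $x_1\in L_p[0,1]$ and every $\{\alpha_n\}$ satisfying (1.3), the sequence (1.1) has these properties:*

(a) *$\|x_n\|=O\big((\log(1/\alpha_n))^{-\gamma}\big)$;*

(b) *$\limsup_nx_n(s)\ge1$ and $\liminf_n|x_n(s)|=0$ for almost every $s\in[0,\ell]$;*

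(c) *for arbitrarily small $\varepsilon>0$, there are indices $n_0<\dots<n_m$, with $m\ge\varepsilon^{-q}$, such that $\|x_{n_j}-x_{n_{j-1}}\|\ge\varepsilon$ for $1\le j\le m$.*

*In particular, $\{x_n\}$ has infinite $p$-variation in norm. The same statements hold for the Browder approximants $x^{\tau_n}$, $\tau_n=2^{-n}$, with $\tau_n$ in place of $\alpha_n$.*

*Proof.* After a dilation of the variable, we work in $L_p[0,1/\ell]$ and seek divergence on $V=[0,1]$. The construction has one *stage* for each $R=2^{-i}$, $i\ge i_0$, where $i_0$ is large. Later stages have smaller $R$. The letter $C$ denotes constants depending only on $p$.

**Step 1. The data of a stage.** Put $\delta=12R^2$ and

$$\nu=(1-R)R^r-(1+3R+6R^2)(R-6R^2)^r.$$

Then $\nu=(6r-4+O(R))R^p$, so that $R^p\le\nu\le CR^p$. The vectors

$$d=(R,\ R-6R^2,\ \nu^{1/p}),\qquad g=(1-R,\ -1-3R-6R^2,\ -\nu^{1/p})$$

satisfy $\langle g,\phi(d)\rangle=0$. Hence the norm-one projection $Sz=\langle z,\phi(d)\rangle d/\|d\|^p$ has $Sd=d$ and $Sg=0$. Let $F$ and $\Xi$ be given by Lemma 1.3 for this $S$ and $\eta=R^6$. Set

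$$K=\lceil\Xi^rR^{-4}\delta^{-r}\rceil,\qquad J=\lceil R^{-2p}\rceil,\qquad H=\lceil R^{1-p/2}\rceil,\qquad N=JK,$$

$$\mu=\frac1{N\nu},\qquad M=\frac{K\mu}R,\qquad G=3K\mu\delta^r.$$

Observe that

$$NH\le R^{-C},\qquad R^C\le\mu\le G.\tag{2.1}$$

Let $\Omega=\{0,1,\dots,K\}^{JH}$. Give it the product probability $\pi$ under which each coordinate takes each nonzero value with probability $R/K$. In $(1,1/\ell]$, choose intervals

- $a_\omega$ and $b_\omega$, each of length $M\pi(\omega)$, for $\omega\in\Omega$;
- $t_e$, of length $G$, for $1\le e\le JH$.

We call them *atoms*. Their total length is

$$2M+JHG=\frac2{JR\nu}+\frac{3H\delta^r}\nu\le CR^{p/2-1}.\tag{2.2}$$

Since $p>2$, these bounds are summable over the stages. For large $i_0$, the atoms of all stages can therefore be chosen pairwise disjoint, with total length at most $1$ and as small as desired. Define

$$u=1\text{ on }a_\omega,\qquad u=-1-2R\text{ on }b_\omega,\qquad u=2\text{ on }t_e,$$

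and $u=0$ off the atoms.

Divide $V$ into $N$ equal intervals. For $1\le e\le JH$ and $1\le k\le K$, let $V_{e,k}$ be the interval whose number is congruent to $(e-1)K+k$ modulo $N$. For fixed $e$, these intervals are distinct. The atoms $a_\omega$ with $\omega_e=k$ have total length $\mu$, as do the corresponding $b_\omega$, and $|V_{e,k}|=\nu\mu$.

Let $X$ be the subspace of functions that are constant on every atom of every stage. We write $x(U)$ for the value of $x\in X$ on an atom $U$.

**Step 2. The operator.** Let $h(t)=\{0\}$ for $t<0$, $h(0)=[0,1]$, and $h(t)=\{1\}$ for $t>0$. To an inequality $\sum_Uc_Ux(U)\le c$ involving at most two atoms, and a *capacity* $\beta>0$, we associate the operator

$$x\mapsto\beta\,h\Big(\sum_Uc_Ux(U)-c\Big)\sum_U\frac{\phi(c_U)}{|U|}\mathbf 1_U.\tag{2.3}$$

It is accretive on $X$, because $h$ is monotone and $\phi(s_1)+\phi(s_2)$ has the sign of $s_1+s_2$. (For the role of two-variable inequalities in $\ell_p$, see [7].) If $x$ satisfies the inequality, then $0$ is a value of (2.3). If equality holds, the factor $\beta h$, which we call the *load*, may be any number in $[0,\beta]$.

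For each stage, form the sums of the operators (2.3) over the following families:

$$\begin{aligned}
\mathcal C_0:&\quad x(a_\omega)\le x(b_\omega),\quad-x(b_\omega)\le0,\quad x(t_e)\le1&&\text{for all }\omega,e;\\
\mathcal C_{e,k}:&\quad x(a_\omega)\le x(b_{\omega'}),\quad\delta x(t_e)\le x(b_\omega)&&\text{for all }\omega\text{ with }\omega_e=k;\\
\mathcal D_e:&\quad x(t_e)\le0.
\end{aligned}$$

Here $\omega'$ is $\omega$ with its $e$-th coordinate replaced by $0$. An inequality indexed by $\omega$ has capacity $2M\pi(\omega)$, and an inequality on $t_e$ alone has capacity $2G$. All values of each of these sums are bounded pointwise by $4$.

Next we define a single-valued operator $\mathcal B_{e,k}$ on $X$. For $\omega_e=k$ and $s\in V_{e,k}$, let

$$\zeta_x(\omega,s)=\big(x(a_\omega),\ x(b_\omega)-\delta,\ \nu^{1/p}x(s),\ 1+R/\Xi-x(t_e)\big).$$

Let $\mathbb E_s$ be the average over $V_{e,k}$, let $\mathbb E_\omega$ be the $\pi$-average over $\{\omega_e=k\}$, and let $\mathbb E=\mathbb E_\omega\mathbb E_s$. Put

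$$\mathcal B_{e,k}x=\begin{cases}
\mathbb E_sF_1(\zeta_x)&\text{on }a_\omega,\ \omega_e=k,\\
\mathbb E_sF_2(\zeta_x)&\text{on }b_\omega,\ \omega_e=k,\\
\nu^{-1/p}\,\mathbb E_\omega F_3(\zeta_x)&\text{on }V_{e,k},\\
-(\mu/G)\,\mathbb EF_4(\zeta_x)&\text{on }t_e,\\
0&\text{elsewhere.}
\end{cases}$$

Then

$$\langle\mathcal B_{e,k}x-\mathcal B_{e,k}y,\phi(x-y)\rangle=\mu\,\mathbb E\langle F(\zeta_x)-F(\zeta_y),\phi(\zeta_x-\zeta_y)\rangle\ge0.$$

By Jensen's inequality and $\mu\le G$,

$$\|\mathcal B_{e,k}x-\mathcal B_{e,k}y\|^p\le\mu\,\mathbb E\|F(\zeta_x)-F(\zeta_y)\|^p,\qquad\mu\,\mathbb E\|\zeta_x-\zeta_y\|^p\le\|x-y\|^p.$$

Thus $\mathcal B_{e,k}$ is accretive and $R^{-C}$-Lipschitz. Lemma 1.3(i) gives $\mathcal B_{e,k}0=0$.

List the operators of a stage by starting with $\mathcal C_0$ and continuing, for $e=1,\dots,JH$, with

$$\mathcal B_{e,1},\ \mathcal C_{e,1},\ \dots,\ \mathcal B_{e,K},\ \mathcal C_{e,K},\ \mathcal D_e.$$

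Joining the lists of successive stages gives a sequence $A_1,A_2,\dots$. Let $R_j$ be the parameter of the stage of $A_j$, and define *strengths* by

$$\epsilon_0=1,\qquad\epsilon_j=\epsilon_{j-1}\exp(-1/R_j).\tag{2.4}$$

We claim that $\sum_j\epsilon_jA_j$ is $m$-accretive on $X$. Write it as $\mathcal C+\mathcal B$, where $\mathcal B$ collects the terms $\mathcal B_{e,k}$. On the finite-dimensional space of a stage, $\mathcal C$ is bounded and has a closed graph and nonempty convex values. Kakutani's fixed point theorem therefore solves $x\in y-\lambda\mathcal Cx$ stage by stage. As $\mathcal C$ is uniformly bounded, the solution lies in $X$ when $y\in X$. Hence $\mathcal C$ is $m$-accretive on $X$.

The operator $\mathcal B$ is accretive and, by (2.4), Lipschitz. For small $\lambda$, the mapping $x\mapsto(I+\lambda\mathcal C)^{-1}(y-\lambda\mathcal Bx)$ is a strict contraction. The claim follows from Lemma 1.1.

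Let $X_0$ consist of the functions that vanish off the atoms and have mean zero on each atom. Then $L_p=X\oplus X_0$, and $X_0$ is annihilated by $\phi(x)$ for all $x\in X$. It follows that

$$Ax=\sum_j\epsilon_jA_jx+X_0,\quad x\in X,$$

is $m$-accretive on $L_p$, with $0\in A0$. We take $P=2A$. Then Lemma 1.2 applies to $T$, and $\|x_n\|\le\max\{\|x_1\|,\|u\|\}$.

**Step 3. Approximate equilibria.** Fix a stage and a pair $(e,k)$. Let $A_j=\mathcal B_{e,k}$ and $\epsilon=\epsilon_j$. For $z\in\mathbb R^3$, define $w=w(z)\in X$ as follows:

- $w=u$ on the atoms of later stages;
- $w(t_{e'})=1$ for $e'\ge e$;
- $w(b_\omega)=\delta$ if $1\le\omega_e<k$;
- $w(a_\omega)=z_1$ and $w(b_\omega)=z_2+\delta$ if $\omega_e=k$;
- $w=\nu^{-1/p}z_3$ on $V_{e,k}$;
- $w=0$ everywhere else.

Let $Z$ be the union of $V_{e,k}$ and the atoms $a_\omega,b_\omega$ with $\omega_e=k$. The linear mapping $\iota z=w(z)-w(0)$ satisfies

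$$\|\iota z\|=\mu^{1/p}\|z\|,\qquad(u-w(z))\mathbf 1_Z=\iota(d+g-z).\tag{2.5}$$

We shall prove that

$$\operatorname{res}_\alpha(w(0))\le C\mu^{1/p}\quad\text{if }R^4\le\alpha/\epsilon\le\exp(1/R),\tag{2.6}$$

$$\operatorname{res}_\alpha(w(d+\lambda g))\le CR^2\mu^{1/p}\quad\text{if }R^4\le\lambda:=\alpha/\epsilon\le R^2.\tag{2.7}$$

In both cases $\|z\|\le CR$, $0\le z_1\le z_2+\delta$, and $0\le w\le1$ on $V$. Also $\|w\|\le3$ and $\|u-w\|\le5$. We examine the terms of $Aw$ in turn.

*Later terms.* Every value of $A_{j'}w$ has norm at most $R_{j'}^{-C}$. By (2.4), the terms with $j'>j$ have total norm at most

$$\sum_{j'>j}\epsilon_{j'-1}\exp\big(-1/(2R_{j'})\big)\le2\epsilon\exp\big(-1/(2R)\big)\le\alpha R^2\mu^{1/p}.\tag{2.8}$$

The last inequality uses (2.1) and $\alpha\ge R^4\epsilon$.

*Earlier single-valued terms.* All of these vanish at $w$, by Lemma 1.3(i). Indeed, for an earlier stage, or for an index $e'<e$ of the present stage, the fourth coordinate of $\zeta_w$ exceeds $1$, while the others have modulus at most $1$. For $\mathcal B_{e,k'}$ with $k'<k$, we have $\zeta_w=(0,0,0,R/\Xi)$.

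*The term $\mathcal B_{e,k}$.* Here $\zeta_w=(z,R/\Xi)$, so this term vanishes if $z=0$. If $z=d+\lambda g$, then $R\le\|z\|_\infty\le1$, and Lemma 1.3(ii) gives

$$\frac\epsilon\alpha\,\mathcal B_{e,k}w=\iota\Big(g+\frac{R^6}\lambda d\Big)+\vartheta\mathbf 1_{t_e},\qquad0\le\vartheta\le\frac{\mu\,\Xi^r}{\lambda G}\le\frac13.\tag{2.9}$$

For $z=0$, put $\vartheta=0$.

*Earlier inequalities.* The function $w$ satisfies all of them. For $\mathcal C_{e',k'}$ with $e'<e$, this holds because $w(t_{e'})=0$, because $0\le w(a_\omega)\le w(b_\omega)$, and because $w(b_\omega)$ depends only on $\omega_e$. For $\mathcal C_{e,k'}$ with $k'<k$, they are equalities. The remaining cases are immediate.

Each earlier term has strength at least $\alpha$. So, after division by $\alpha$, every inequality that holds with equality can carry any load up to its capacity. We choose the loads as follows, and set all the others equal to zero.

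1. If $1\le\omega_e<k$, put load $M\pi(\omega)$ on $x(a_\omega)\le x(b_{\omega'})$ and load $(1+2R+\delta)M\pi(\omega)$ on $\delta x(t_e)\le x(b_\omega)$. This produces exactly $u-w$ on $a_\omega$ and $b_\omega$. The total contribution on each $b_{\omega'}$ lies in $[-R/(1-R),0]\subset[-2R,0]$. The total contribution on $t_e$ lies in $[0,2K\mu\delta^r/G]=[0,2/3]$.

2. If $\omega_e=0$ or $\omega_e>k$, put load $M\pi(\omega)$ on $x(a_\omega)\le x(b_\omega)$. This contributes $1$ on $a_\omega$ and $-1$ on $b_\omega$. Then use $-x(b_\omega)\le0$ to bring the total on $b_\omega$ to $-1-2R$.

3. For $e'<e$, use $\mathcal D_{e'}$ to produce $2$ on $t_{e'}$. For $e'>e$, use $x(t_{e'})\le1$ to produce $1$. Use $x(t_e)\le1$ to bring the total on $t_e$ to $1-\vartheta$, which is possible since $1-\vartheta\ge2/3$.

4. On the atoms of an earlier stage, $w=0$. Produce $u$ there from the operators $\mathcal C_0$ and $\mathcal D_{e'}$ of that stage, as in 2 and 3.

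The terms with $j'\le j$, divided by $\alpha$, now add up to exactly $u-w$ outside $Z$. On $Z$, by (2.5) and (2.9), the discrepancy has norm $\mu^{1/p}\|d+g\|$ when $z=0$. When $z=d+\lambda g$, it has norm

$$\mu^{1/p}\big\|\lambda g+R^6\lambda^{-1}d\big\|\le CR^2\mu^{1/p}.$$

Together with (2.8), this proves (2.6) and (2.7).

**Step 4. The spikes.** Fix $x_1$ and $\{\alpha_n\}$, and consider a sufficiently late stage. Let $n_0$ be the first index with $\alpha_n\le\epsilon\exp(1/R)$, and let $n_1$ be the first with $\alpha_n\le R^2\epsilon$. By (1.3), $\alpha_{n+1}\ge\alpha_n/2$, so $\alpha_{n_0}$ and $\alpha_{n_1}$ are at least half of their respective thresholds. Moreover, $\alpha_{n_0}\le\epsilon_{j-1}\le\exp(-1/R)$, since $A_{j-1}$ belongs to the same stage.

Apply Lemma 1.2(ii) with the constant sequence $w(0)$. By (2.6) and (2.1),

$$\|x_{n_1}-w(0)\|\le C\mu^{1/p}.$$

Choose $n=n(e,k)$ with $R^4\epsilon\le\alpha_n\le2R^4\epsilon$. Apply Lemma 1.2(ii) again, from $n_1$ to $n$, with $w_i=w(d+\alpha_ig/\epsilon)$. The initial distance is at most $C\mu^{1/p}$, and it is multiplied by $\alpha_n/\alpha_{n_1}\le4R^2$. The variation of $\{w_i\}$ is at most $CR^2\mu^{1/p}$, and the residual is bounded by (2.7). Hence

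$$\|x_n-w(d)\|\le CR^2\mu^{1/p}.$$

Since $R\mu^{1/p}\le(\nu\mu)^{1/p}=N^{-1/p}$, we arrive at

$$\|x_{n(e,k)}\mathbf 1_V-\mathbf 1_{V_{e,k}}\|\le CRN^{-1/p}.\tag{2.10}$$

By (2.4), the indices $n(e,k)$ increase in the order in which the operators were listed.

**Step 5. Conclusion.** To prove (a), let $\epsilon_*$ be the strength of the last operator of stage $R$. At $w=0$, every $A_j$ has the value $0$. If $\alpha\le\epsilon_*$, the loads in item 4 above produce $u$ on this stage and on all earlier ones. Thus (2.2) gives

$$\operatorname{res}_\alpha(0)\le CR^{(p-2)/(2p)}.$$

Apply Lemma 1.2(ii) from the first index with $\alpha_n\le\epsilon_*$. For late stages, it follows that $\|x_n\|\le CR^{(p-2)/(2p)}$ whenever $\alpha_n\le\epsilon_*^2$. By (2.1) and (2.4), $\log(1/\epsilon_*^2)\le R^{-C_1}$ for some $C_1=C_1(p)$. Given a large $n$, take the smallest stage parameter $R$ with $R^{-C_1}\le\log(1/\alpha_n)$. This yields (a) with $\gamma=(p-2)/(2pC_1)$.

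To prove (b), apply Chebyshev's inequality to (2.10). The set of $s\in V_{e,k}$ with $x_{n(e,k)}(s)<1-R^{1/2}$ has measure at most $CR^{p/2}/N$. The $N$ intervals $V_{e,k}$ with $e\le J$ cover $V$, so their exceptional sets have total measure at most $CR^{p/2}$. This is summable over the stages. The Borel–Cantelli lemma gives $\limsup_nx_n\ge1$ a.e. on $V$. By (a), some subsequence tends to $0$ a.e.

To prove (c), note that consecutive intervals $V_{e,k}$ are distinct. By (2.10), a late stage therefore contains $NH-1$ successive jumps of norm at least $N^{-1/p}$. By (2.1) and the choice of $H$, we have $H\ge N^b$ for some $b=b(p)>0$. Since $N\to\infty$, statement (c) holds with $q=p(1+b/2)$, also after undoing the dilation.

For the Browder approximants, choose $\tau_n\in[R^4\epsilon,2R^4\epsilon]$. Lemma 1.2(i) and (2.7) give (2.10) directly, and Step 5 applies with Lemma 1.2(i) in place of (ii). $\square$

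**Corollary 2.1.** *Let $2<p<\infty$ and $0<\ell<1$. There are data in $L_p[0,1]$ satisfying the hypotheses of* [11, Theorem 2.1]*, with $\alpha_n=1/(n+1)$, a constant contraction and no errors, for which the viscosity splitting algorithm diverges at almost every point of $[0,\ell]$.*

*Proof.* In the notation of [11], take $P$ and $f\equiv u$ from Theorem 2.1. Let $Q=0$, $N_i=I$, $y_n=0$, $r_n=1$, $\delta_n=1/2$ and $\beta_n=\gamma_n=(1-\alpha_n)/2$. The hypotheses hold, since $Q=0$ is inverse strongly accretive with every constant. The algorithm reduces to (1.1). $\square$

**Remark 2.1.** Take $x_1=u$ in Theorem 2.1. Since $\|u\|$ can be arbitrarily small, no weak or strong type $(p,p)$ maximal inequality for (1.1) or (1.2) holds uniformly over the nonexpansive mappings of $L_p[0,1]$ that fix $0$. We have not determined the best values of $\gamma$ and $q$, and we make no assertion about linear or order-preserving mappings.

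Each norm convergent sequence has an a.e. convergent subsequence. The next result shows that it cannot be chosen independently of the problem, however sparse it is.

**Theorem 2.2.** *Let $2<p<\infty$ and $0<\ell<1$, let $\{\alpha_n\}$ satisfy (1.3), and let $\mathcal N\subset\mathbb N$ be infinite. There are a nonexpansive mapping $T$ of $L_p[0,1]$ with $T0=0$ and a bounded $u$ such that, for every $x_1$, the sequence (1.1) tends to $0$ in norm, while $\{x_n(s)\}_{n\in\mathcal N}$ diverges for almost every $s\in[0,\ell]$. The analogous statement holds for (1.2) along any prescribed null sequence in $(0,1)$.*

*Proof.* Replace the equality in (2.4) by $0<\epsilon_j\le\epsilon_{j-1}\exp(-1/R_j)$. The preceding proof used equality only to bound $\log(1/\epsilon_*^2)$ from above. Hence (2.10) and the norm convergence remain valid.

Choose the strengths recursively so that, whenever $A_j$ is one of the operators $\mathcal B_{e,k}$, we have $R_j^4\epsilon_j=\alpha_n$ for some $n\in\mathcal N$. Then all the indices $n(e,k)$ can be taken in $\mathcal N$, and the proof of (b) applies along $\mathcal N$. For (1.2), choose $R_j^4\epsilon_j$ among the prescribed parameters. $\square$

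We end with two complements, proved by standard arguments. The first shows that, for $\alpha_n=1/(n+1)$, the rate in Theorem 2.1(a) can be improved at most in its exponent. The second shows that, for Browder approximants, the combination of (a) and (b) cannot occur in $L_2$.

**Proposition 2.1.** *Let $T$ be a nonexpansive mapping of $L_p$ with a fixed point, and let $\bar x$ denote the norm limit of the approximations.*

(i) *Let $1<p<\infty$ and $\alpha_n=1/(n+1)$. If $\|x_n-\bar x\|=O((\log n)^{-\gamma})$ with $\gamma>2/(p-1)$, then $x_n\to\bar x$ a.e.*

(ii) *Let $p=2$ and $y_n=x^{2^{-n}}$. If $\|y_n-\bar x\|=O(n^{-\gamma})$ for some $\gamma>0$, then $y_n\to\bar x$ a.e.*

*Proof.* (i) The sequence is bounded. Subtracting consecutive instances of (1.1) gives

$$(n+1)\|x_{n+1}-x_n\|\le n\|x_n-x_{n-1}\|+O(1/n).$$

Hence $\|x_{n+1}-x_n\|=O(n^{-1}\log n)$. With $v_n=x_n-\bar x$, we have pointwise

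$$\max_{2^j\le n\le2^{j+1}}|v_n|^p\le|v_{2^j}|^p+p\sum_{2^j\le n<2^{j+1}}(|v_n|+|v_{n+1}|)^r|v_{n+1}-v_n|.$$

By Hölder's inequality, the integral of the right-hand side is $O(j^{1-\gamma r})$, which is summable in $j$.

(ii) The operator $I-T$ is monotone, and $(I-T)x^\tau=\frac\tau{1-\tau}(u-x^\tau)$. It follows that $\langle u-y_m,y_m-y_n\rangle\ge0$ for $m<n$. With $\rho_n=\|u-y_n\|^2$, this gives

$$\|y_n-y_m\|^2\le\rho_n-\rho_m,\qquad\rho_\infty-\rho_m=O(m^{-\gamma}).$$

As in the Rademacher–Menshov argument, write $y_n-y_{2^j}$, for $2^j\le n<2^{j+1}$, as a sum of increments over dyadic intervals, with at most one interval of each length. For each length, the squared norms of all such increments add up to at most $\rho_\infty-\rho_{2^j}$. Therefore

$$\Big\|\max_{2^j\le n<2^{j+1}}|y_n-\bar x|\Big\|\le\|y_{2^j}-\bar x\|+j(\rho_\infty-\rho_{2^j})^{1/2},$$

and the right-hand side is summable in $j$. $\square$
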